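# What the seamless-$L_0$ penalty selects in the accelerated failure time model when follow-up is finite

Claude

*Autonomous unpublished manuscript*

**Abstract:** If follow-up ends at a finite time $c$, Kaplan–Meier weighted least squares estimates the regression of the log failure time $T$ on the covariates given $T\le c$. We ask whether this biased target has the right zeros and signs. For a smooth positive error density and covariates with an exponential moment, the zeros are preserved for all coefficients and all $c$ if and only if the inactive covariates have linear regressions on the active ones. Suppose next that the covariates are independent and log-concave (correlated normal blocks are allowed) and that the error log-density has negative second derivative. Then each coefficient is multiplied by a factor in $[\kappa,1]$, where $\kappa>0$ depends only on the error density and on $P(T\le c)$. For $N(0,\sigma^2)$ errors, every factor equals $\min\{1,\operatorname{Var}(T\mid T\le c)/\sigma^2\}$ up to universal constants. For such designs, under conditions on scaling, signal strength and tuning, the global seamless-$L_0$ (SELO) minimizer is sign consistent even when $p\gg n$.

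**Keywords:** variable selection; AFT model; insufficient follow-up; truncated regression; log-concavity

**Mathematics Subject Classification:** 62N01, 62J07, 60E15

## 1. Introduction

Survival studies often record many covariates, and a first aim is to learn which of them affect survival, and in which direction. Most such studies also stop while some subjects are still alive.

The accelerated failure time (AFT) model can be fitted by least squares with Kaplan–Meier weights, as proposed by Stute [3]. Huang et al. [4] and Huang and Ma [5] penalized this criterion, assuming that censoring times reach at least as far as failure times. Feng et al. [6] studied an $L_0$ algorithm when the errors are independent of the weights, and Li et al. [7] studied another under a deterministic bound on the weighted noise. Xu and Wang [1] applied the SELO penalty of Dicker et al. [2]. Their selection theorem has no condition on the length of follow-up, and their simulations combine normal log failure times with bounded censoring. In that setting the weights ignore the upper tail of $T$, and the criterion estimates a truncated regression.

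The classical result on such regressions is due to Goldberger [8]: for jointly normal variables, truncation multiplies all slopes by one factor in $(0,1]$. Chung and Goldberger [9] and Li and Duan [10] obtained proportionality when the covariates have a linear regression on the response or on the true index. That condition generally fails for independent non-normal covariates. For log-concave errors, the truncated conditional mean has slope between 0 and 1 in the index (see Heckman and Honoré [11]). This does not determine the signs of a multiple regression, because truncation makes the covariates dependent. Truncation can also be removed by a likelihood method when the noise is known to be normal [12], but that is a different estimator.

This article asks what SELO selects when follow-up is finite. We first characterize the designs for which truncation creates no false positives. We then show that, for independent log-concave covariates and strictly log-concave smooth errors, truncation preserves signs and shrinks coefficients by factors bounded away from zero, uniformly in the dimension. For normal errors we find the order of every factor, so that Goldberger's proportionality holds up to universal constants for all these designs. We have not found these results in the literature.

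The proofs start from Efron's monotonicity theorem [13] and the negative dependence that it implies [14, 15]. These make the shrinkage factors the voltages of an electrical network [17]. The main new ingredient is an inequality for the cuts of this network (Lemma 3), which yields the dimension-free bounds.

Section 2 describes the estimator and its limit. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplementary.

## 2. SELO estimation under finite follow-up

The model for the log failure time is
$$T=\alpha+X^\top\beta+\varepsilon. \tag{2.1}$$
Here $X\in\mathbb R^p$ has a nonsingular covariance matrix, and $\varepsilon$ is independent of $X$ with density $f$. The log censoring time $C$ is independent of $(X,\varepsilon)$, and $c$ is the upper endpoint of its support. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$.

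Let $\bar G(t)=P(C\ge t)$, and let $\widehat{\bar G}$ be its left-continuous Kaplan–Meier estimator. The Kaplan–Meier weights are $w_i=\delta_i/\{n\widehat{\bar G}(Y_i)\}$ [20]. They satisfy $w_i\ge\delta_i/n$ and $\sum_iw_i\le1$. With the normalization of [1, (A.1)], the SELO criterion is
$$Q(b_0,b)=\frac12\sum_{i=1}^nw_i(Y_i-b_0-X_i^\top b)^2+\sum_{j=1}^p\operatorname{pen}(|b_j|),\qquad \operatorname{pen}(t)=\frac{\lambda}{\log2}\log\Big(1+\frac t{t+\tau}\Big).$$
We write $\hat\beta$ for the slope of a global minimizer.

Put $P_c=P(\,\cdot\mid T\le c)$ and $\pi=P(T\le c)$, and define
$$(\alpha(c),\beta(c))=\operatorname*{argmin}_{b_0,b}E_c(T-b_0-X^\top b)^2 .$$
The minimizer is unique when $f>0$. Stute's strong law [3] gives $\sum_iw_i\phi(X_i,Y_i)\to E[\phi(X,T);T\le c]$ almost surely for integrable $\phi$. The total penalty lies in $[0,p\lambda]$. Hence, for a fixed model and $\lambda\to0$,
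$$\hat\beta\to\beta(c)\quad\text{almost surely.} \tag{2.2}$$
So the first question concerns the zeros and signs of $\beta(c)$.

## 3. Theoretical properties

We use the following conditions.

**(C1)** The density $f$ is positive, has finite variance, and has bounded derivatives of all orders.

**(C2)** $(\log f)''<0$ everywhere.

**(C3)** The vector $X$ splits into independent blocks. For each block $B$ with $\beta_B\ne0$, the variable $X_B^\top\beta_B$ has a log-concave density and $E[X_B\mid X_B^\top\beta_B]$ is affine.

**(C4)** The vector $X$ is centered and has a log-concave density. As $n\to\infty$, its smallest covariance eigenvalue stays bounded away from zero, $\max_j\operatorname{Var}X_j=O(1)$, and $\log p=O(n^{1/5})$.

Conditions (C1) and (C2) hold in the lognormal, log-logistic and Weibull models. In (C3), an active block may be any single log-concave covariate, however skewed, or a normal vector with any nonsingular covariance. Inactive blocks are unrestricted. Condition (C4) is used only in Theorem 3.3.

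**Theorem 3.1.** *Suppose that (C1) holds and $Ee^{\eta\|X\|}<\infty$ for some $\eta>0$. Fix $\alpha$ and a nonempty set $A\subset\{1,\dots,p\}$. The following are equivalent.*

*(i) $E[X_j\mid X_A]$ is affine for every $j\notin A$.*

*(ii) For every $\beta$ supported in $A$ and every $c\in\mathbb R$, the vector $\beta(c)$ is supported in $A$.*

*(iii) For some $c_0$ and $\eta_0>0$, the conclusion of (ii) holds whenever $c>c_0$ and $\|\beta\|<\eta_0$.*

Suppose that (i) fails. By (iii) and (2.2), there are models with $P(T>c)$ arbitrarily small in which SELO eventually selects an inactive covariate, for every sequence $\lambda\to0$. Selection consistency of the SELO minimizer, as stated in [1, Theorem 3.1(i)], therefore needs a further condition on the follow-up or on the design.

**Theorem 3.2.** *Suppose that (C1)–(C3) hold. Then $\beta(c)$ vanishes on the inactive blocks, and $\beta(c)_B=a_B\beta_B$ on each active block, with scalars $a_B$ as follows.*

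*(i) For each $\pi_0>0$ there is $\kappa>0$, depending only on $f$ and $\pi_0$, such that*
$$\kappa\le a_B\le1\qquad\text{whenever }\pi\ge\pi_0. \tag{3.1}$$

*(ii) There is a universal constant $M$ such that, if $\varepsilon\sim N(0,\sigma^2)$, then*
$$\frac1M\min\Big\{1,\frac{\operatorname{Var}_cT}{\sigma^2}\Big\}\le a_B\le M\min\Big\{1,\frac{\operatorname{Var}_cT}{\sigma^2}\Big\}. \tag{3.2}$$
*In particular, $a_B\ge1/[36M\{1+\log(1/\pi)\}]$, and this order in $\pi$ cannot be improved.*

The constants do not depend on $p$, on $\beta$ or on the law of $X$. By (3.2), with normal errors the ratio of any two nonzero coefficients is distorted by at most a universal factor, however short the follow-up.

**Remark 1.** The proofs of (3.1) and (3.2) use only that $\psi(t)=1\{t\le c\}$ is log-concave with values in $[0,1]$. They hold for the law tilted by any such $\psi(T)$, with $\pi=E\psi(T)$. The choice $\psi=\bar G$ covers unweighted least squares on the uncensored subjects when $C$ has a log-concave density.

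**Remark 2.** If one independent binary covariate, such as a randomized treatment, is added to the design, then all factors still lie in $[0,1]$. We do not claim the lower bound $\kappa$ in that case.

For the last theorem, $f$ is fixed, while $p\ge2$, $\alpha$, $\beta\ne0$ and the laws of $X$ and $C$ may depend on $n$. Let $s$ be the number of nonzero coefficients and $\beta_{\min}$ their smallest absolute value. Choose numbers $t_n$ with $\liminf P(Y\le t_n,\delta=1)>0$ and $h_n=P(Y\ge t_n)>0$. Put
$$q_n=P(t_n<T\le c),\qquad r_n=\frac{s\log p}{nh_n^2}+q_n\log^2(2/q_n),$$
where the last term is zero if $q_n=0$.

**Theorem 3.3.** *Suppose that (C1)–(C4) hold and that*
$$\lambda=O(1),\qquad r_n=o(\lambda),\qquad\lambda=o(\beta_{\min}^2),\qquad s^3\tau^2\log^2(np)=o(\lambda).$$
*Then, with probability tending to one, every global minimizer of $Q$ satisfies $\operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_j$ for all $j$.*

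To illustrate $r_n$, let $P(\delta=1)$ and $P(T>c)$ be bounded away from zero, and let $s\log p=o(n)$.

- If $P(C=c)$ is bounded away from zero, then $t_n=c$ gives $r_n\asymp s\log p/n$.
- If $C$ is uniform on an interval of fixed length, then $t_n=c-(s\log p/n)^{1/3}$ gives $r_n=O\{(s\log p/n)^{1/3}\log^2n\}$.

## 4. Numerical examples

The following are analytic calculations; no simulations are reported. The last three show what can go wrong without the conditions of Theorem 3.2.

### 4.1. Normal design

For normal $X$ and $\varepsilon$, the common factor is [8]
$$a=\frac{\vartheta}{1-\rho^2+\rho^2\vartheta},\qquad\vartheta=\frac{\operatorname{Var}_cT}{\operatorname{Var}T},\qquad\rho^2=\frac{\operatorname{Var}(X^\top\beta)}{\operatorname{Var}T}.$$
In Simulation I of [1], with independent covariates, $\|\beta\|^2=12.25$ and $c>ET$, so $\vartheta>0.36$. Thus $a>0.98$, whether the noise level 0.1 is read as a variance or as a standard deviation. That design hides the effect of finite follow-up.

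If instead $\rho^2\le1/2$ and $z=\Phi^{-1}(\pi)<0$, then $a\le2\vartheta\le4/z^2$. Since $z^2\sim2\log(1/\pi)$ as $\pi\to0$, this proves the sharpness claim in Theorem 3.2(ii).

### 4.2. Uncorrelated log-concave covariates

Let $X$ be uniform on the half-disc $\{x_1^2+x_2^2\le1,\ x_2\ge0\}$, with normal errors. The coordinates are uncorrelated, but $E[X_2\mid X_1]=\frac12(1-X_1^2)^{1/2}$. By Theorem 3.1, there are $\beta_1$ and $c$ for which $\beta_2=0$ and $\beta_2(c)\ne0$. By continuity, a small $\beta_2$ of the opposite sign has its sign reversed.

### 4.3. Independent covariates that are not log-concave

Take $\alpha=c=0$, $\beta=(1,1)$ and $\varepsilon\sim N(0,1)$. Let $X_1$ be uniform on $\{0,L/2\}$. Independently, let $X_2=-L$ with probability $L^{-3}$, and let $X_2$ be uniform on $\{0,1\}$ otherwise. Write $m(u)=E_c[T\mid X_1+X_2=u]=u-\Phi'(u)/\Phi(-u)$, and let $L\to\infty$.

Since $X_1$ is binary, $\beta_2(c)$ is the pooled within-group slope. Cells other than $(0,0)$ and $(0,1)$ contribute $O(1/L)$ to the second moments, so $\beta_2(c)\to m(1)-m(0)\approx0.273$. Given $T\le0$ and $X_1=L/2$, we have $X_2=-L$ except with probability $O(L^3e^{-L^2/8})$. Comparing the group means gives
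$$\beta_1(c)L/2=-L/2+\beta_2(c)L+O(1).$$
Hence $\beta_1(c)\to2\{m(1)-m(0)\}-1\approx-0.45$, although $\beta_1=1$.

### 4.4. An exponential left tail

Let $f(x)$ be proportional to $e^x$ for $x\le x_0$, let $X$ be bounded, and suppose that $c-\alpha-X^\top\beta\le x_0$ almost surely. Under $P_c$, the variable $c-T$ is standard exponential and independent of $X$, so $\beta(c)=0$. Thus (C2) cannot be weakened to $(\log f)''\le0$.

## 5. Conclusions

With finite follow-up, the variables that SELO selects depend on the law of the covariates. Linear regressions among the covariates are exactly what protects the zeros. Independence and log-concavity also protect the signs, with bounds free of the dimension.

Our conditions for signs are sufficient but are not a characterization, and the constants are not optimized. Theorem 3.3 concerns the global minimizer; we have not analyzed coordinate descent.

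## Supplementary

### Proof of Theorem 3.1

For $\beta$ supported in $A$, let $R$ be the residual of the regression of $T$ on $(1,X_A)$ under $P_c$. Then $\beta(c)$ is supported in $A$ exactly when $E[X_jR;T\le c]=0$ for all $j\notin A$.

Fix $j\notin A$, and let $g$ be $E[X_j\mid X_A]$ minus its best affine approximation in $L^2(P)$. The variable $R1\{T\le c\}$ is a function of $(X_A,\varepsilon)$ and is orthogonal to affine functions of $X_A$. Hence
$$E[X_jR;T\le c]=E[gR;T\le c].$$
So (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and take $\alpha=0$ without loss of generality. Let $F$ be the distribution function of $\varepsilon$, and put $I(x)=\int_{-\infty}^xF$ and $\mu=I/F$. Take $\beta=tb$ with $b$ supported in $A$, and write $S=X^\top b$. Let $\ell_t$ be the best affine predictor of $c-T$ from $X_A$ under $P_c$. For $c>c_0$ and small $t$, conditioning on $X$ gives
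$$E[g\{\ell_tF(c-tS)-I(c-tS)\}]=0. \tag{A.1}$$
The normal equations for $\ell_t$ are the same identity with $g$ replaced by $(1,X_A)$. They are smooth in $t$ and nonsingular at $t=0$. Differentiating them and using $\mu'=1-f\mu/F$ gives
$$\ell_t=\mu(c)-t\mu'(c)S+t^2\tilde\ell_t,$$
where $\tilde\ell_t$ is affine with bounded coefficients.

Suppose that $g$ is orthogonal to all polynomials in $X_A$ of degree less than $k$. This holds for $k=2$. Taylor expansion in (A.1) shows that the term in $\tilde\ell_t$ is $O(t^{k+1})$, and leaves
$$\frac{(-t)^k}{k!}E[gS^k]\,D_k(c)=O(t^{k+1}),\qquad D_k=\mu F^{(k)}+(k\mu'-1)F^{(k-1)}.$$

We claim that $D_k$ does not vanish identically on $(c_0,\infty)$. If it did, then
$$(F^{(k-1)}\mu^k/I)'=\mu^{k-1}D_k/I=0,$$
so $F^{(k-1)}=KF^k/I^{k-1}$ there for a constant $K$. If $K=0$, then $F$ is a bounded polynomial on a half-line, contradicting $f>0$. If $K\ne0$, then $x^{k-1}F^{(k-1)}(x)\to K$ as $x\to\infty$. The $(k-1)$th forward difference of $F$ at $x$ with step $x$ equals $x^{k-1}F^{(k-1)}(\xi)$ for some $\xi\in[x,kx]$, so it stays away from zero. But it tends to zero because $F\to1$. This proves the claim.

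Thus $E[gS^k]=0$ for every $b$. By polarization and induction, $g$ is orthogonal to all polynomials. The exponential moment makes $u\mapsto E[ge^{iu^\top X_A}]$ analytic in a strip, and all its derivatives vanish at zero. Hence $g=0$ almost surely. □

### Three lemmas

We use throughout that convolutions and marginals of log-concave functions are log-concave [19]. The first lemma is the case of Efron's theorem [13] that we need.

**Lemma 1.** *Let $h_1,\dots,h_d$ be bounded log-concave functions, at most one of them nonintegrable. Let $(y_1,\dots,y_d)$ have density proportional to $\prod_lh_l(y_l)$ on $\{\sum_ly_l=w\}$, where $w$ is interior to the support of $h_1*\dots*h_d$. Then each partial sum of the $y_l$ is stochastically nondecreasing in $w$, and its mean is nondecreasing and 1-Lipschitz in $w$.*

*Proof.* A proper partial sum has density proportional to $g_1(x)g_2(w-x)$, with $g_1$ and $g_2$ log-concave. This family has monotone likelihood ratio in $w$. The means of a partial sum and of its complement are therefore nondecreasing, and they add up to $w$. □

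For a variable $Z$ with log-concave density $q$ and variance $v$, define the weight of Yitzhaki [16] by $\omega(t)=\operatorname{Cov}(Z,1\{Z>t\})/\{vq(t)\}$. For Lipschitz $H$, Fubini's theorem gives
$$\operatorname{Cov}(Z,H(Z))=v\,E[\omega(Z)H'(Z)]. \tag{A.2}$$

**Lemma 2.** *There is a universal $M_0$ such that $E(Z-EZ)^4\le M_0^2v^2$ and, for every random variable $\xi\ge0$ with $0<E\xi^2<\infty$,*
$$\frac{(E\xi)^3}{64E\xi^2}\le E[\omega(Z)\xi]\le M_0(E\xi^2)^{1/2}.$$
*In particular, $E[\omega(Z)\xi]\ge(E\xi)^2/64$ if $0\le\xi\le1$.*

*Proof.* Assume that $EZ=0$ and $v=1$. Then $q\le1$ and $q(0)\ge1/8$ by [18, Lemma 5.5]. With $u=P(Z\le t)$, the bound $q\le1$ gives $E[Z-t\mid Z>t]\ge(1-u)/2$ and $E[t-Z\mid Z\le t]\ge u/2$. Therefore
$$\omega(t)\ge u(1-u)\{E[Z\mid Z>t]-E[Z\mid Z\le t]\}\ge u(1-u)/2.$$
For $\eta\in(0,1]$, it follows that $\omega(Z)\ge\eta/8$ outside an event of probability $\eta$. Hence
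$$E[\omega(Z)\xi]\ge(\eta/8)\{E\xi-(\eta E\xi^2)^{1/2}\}.$$
Take $\eta=(E\xi)^2/(4E\xi^2)$ to obtain the lower bound.

The hazard rate of $Z$ is nondecreasing, so it is at least $1/8$ on $[0,\infty)$. For $t\ge0$ this gives $P(Z>t)\le e^{-t/8}$ and $\omega(t)\le8(t+8)$. The same argument applies to $-Z$. Thus $EZ^4$ and $E\omega(Z)^2$ are universally bounded, and the Cauchy–Schwarz inequality gives the upper bound. □

Now assume (C1)–(C3). Let $Z_1,\dots,Z_m$, with $m\ge1$, be the variables $X_B^\top\beta_B$ of the active blocks. Put $Z_0=\varepsilon$, $Z_*=\alpha-T$ and $V=\{0,1,\dots,m,*\}$. Until the proof of Theorem 3.3, moments are taken under $P_c$ unless stated otherwise.

The vector $(Z_k)_{k\in V}$ lies on the hyperplane $\sum_kZ_k=0$. Its density there is proportional to $\prod_kh_k(z_k)$, where $h_*(z)=1\{\alpha-z\le c\}$ and the other $h_k$ are the original densities. So each $Z_k$ is log-concave. Given some of the coordinates, the negatives of the others have a law as in Lemma 1, with $w$ equal to the sum of the given coordinates.

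In particular, $E[Z_l\mid Z_k]$ is nonincreasing in $Z_k$ for $l\ne k$. Hence
$$\gamma_{kl}:=-\operatorname{Cov}(Z_k,Z_l)\ge0\quad(k\ne l),\qquad v_k:=\operatorname{Var}Z_k=\sum_{l\ne k}\gamma_{kl}.$$
We view the $\gamma_{kl}$ as conductances. For $J\subset V\setminus\{k\}$, let $\Gamma_k(J)=\sum_{l\in J}\gamma_{kl}/v_k$; this is a probability on $V\setminus\{k\}$. Let $\omega_k$ denote the weight of $Z_k$, evaluated at $Z_k$.

**Lemma 3.** *If $J\subset V$, $i\in J$ and $j\notin J$, then $\max\{\Gamma_j(J),\Gamma_i(V\setminus J)\}\ge1/256$.*

*Proof.* Put $W=Z_i+Z_j$. By Lemma 1,
$$-E\Big[\sum_{l\in J\setminus\{i\}}Z_l\ \Big|\ Z_i,Z_j\Big]=\zeta(W)$$
for a nondecreasing 1-Lipschitz function $\zeta$. Fix a Borel version of $\zeta'$ with values in $[0,1]$.

Let $w(y,u)$ be the $u$-quantile of $W$ given $Z_j=y$. By Lemma 1, $W$ is stochastically nondecreasing in $y$ and $Z_i=W-y$ is stochastically nonincreasing. So $w(\cdot,u)$ is nondecreasing and 1-Lipschitz. We have
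$$H(y):=-E\Big[\sum_{l\in J}Z_l\ \Big|\ Z_j=y\Big]=\int_0^1\{y-w(y,u)+\zeta(w(y,u))\}\,du.$$
For fixed $u$, the integrand is Lipschitz in $y$, and its derivative is almost everywhere
$$1-\partial_yw+\zeta'(w)\,\partial_yw=\zeta'(w)+(1-\partial_yw)\{1-\zeta'(w)\}\ge\zeta'(w).$$
Hence $H'(y)\ge E[\zeta'(W)\mid Z_j=y]$ almost everywhere. Put $x=E\zeta'(W)$. By (A.2) and Lemma 2,
$$\Gamma_j(J)=E[\omega_jH'(Z_j)]\ge E[\omega_j\zeta'(W)]\ge x^2/64.$$
Exchanging $(j,J)$ with $(i,V\setminus J)$ replaces $\zeta(w)$ by $w-\zeta(w)$. So $\Gamma_i(V\setminus J)\ge(1-x)^2/64$. One of $x$ and $1-x$ is at least $1/2$. □

### Proof of Theorem 3.2

*Step 1: the factors are voltages.* Let $a_1,\dots,a_m$ be the slopes, and $R$ the residual, of the regression of $T$ on $(1,Z_1,\dots,Z_m)$ under $P_c$. The variable $R1\{T\le c\}$ is a function of $(Z_0,\dots,Z_m)$. By (C3), under the original law the conditional mean of $X$ given these variables is affine in $Z_1,\dots,Z_m$. So $R$ is orthogonal to $X$ under $P_c$. This proves the stated form of $\beta(c)$, with factors $a_1,\dots,a_m$.

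Set $a_0=0$ and $a_*=1$. Then
$$\operatorname{Var}R=\operatorname{Var}\sum_{k\in V}a_kZ_k=\sum_{\{k,l\}}\gamma_{kl}(a_k-a_l)^2.$$
Clipping the $a_k$ to $[0,1]$ does not increase this sum, and the minimizer is unique. So $0\le a_k\le1$. The normal equations are
$$\sum_{l\ne k}\gamma_{kl}(a_l-a_k)=0,\quad\text{that is,}\quad a_k=\sum_{l\ne k}\Gamma_k(l)a_l\qquad(1\le k\le m). \tag{A.3}$$

*Step 2: an alternative.* Fix $j\in\{1,\dots,m\}$, and put $t=\min\{1/2,\ v_*/(1024v_0)\}$. We show that
$$a_j\ge t/256\qquad\text{or}\qquad\gamma_{0*}\ge v_*/512. \tag{A.4}$$
Suppose that $a_j<t/256$. The set $N=\{k\in V:a_k<t\}$ contains $0$ and $j$ but not $*$. By (A.3), $\Gamma_j(V\setminus N)\le a_j/t<1/256$. Lemma 3 then gives $\Gamma_*(N)\ge1/256$.

Sum the first form of (A.3) over $k\in N'=N\setminus\{0\}$. The terms inside $N'$ cancel, which leaves
$$\sum_{k\in N'}\sum_{l\notin N}\gamma_{kl}(a_l-a_k)=\sum_{k\in N'}\gamma_{k0}a_k\le tv_0\le v_*/1024.$$
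All terms on the left are nonnegative, and those with $l=*$ add up to at least $v_*\Gamma_*(N')/2$. Thus $\Gamma_*(N')\le1/512$, so $\Gamma_*(0)\ge1/512$. This proves (A.4).

*Step 3: the link from $j$ to $*$.* Let $D(z)=\frac d{dz}E[T\mid Z_j=z]$, which lies in $[0,1]$ by Lemma 1. By (A.2) and (A.3),
$$a_j\ge\Gamma_j(*)=E[\omega_jD(Z_j)]. \tag{A.5}$$
Put $W=\varepsilon+Z_j$ and $\varphi=-f'/f$. Given $Z_j=z$, the density of $W$ is proportional to $f(w-z)\Psi(w)$, where $\Psi$ is bounded and does not depend on $z$. Log-concavity gives $\int(1+|x|)|f'(x)|\,dx<\infty$. So, for Lipschitz $\zeta$ and almost every $z$,
$$\frac d{dz}E[\zeta(W)\mid Z_j=z]=\operatorname{Cov}(\varphi(\varepsilon),\zeta(W)\mid Z_j=z). \tag{A.6}$$
By Lemma 1, $E[T\mid\varepsilon,Z_j]=\zeta(W)$ for a nondecreasing 1-Lipschitz $\zeta$. For this $\zeta$, (A.6) is a formula for $D$.

Since $E[\varepsilon\mid Z_j]$ is nonincreasing and $E[T\mid Z_j]$ is nondecreasing, their covariance is nonpositive. Therefore
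$$E\operatorname{Cov}(\varepsilon,T\mid Z_j)\ge\operatorname{Cov}(\varepsilon,T)=\gamma_{0*}. \tag{A.7}$$

*Step 4: proof of (i).* A density bounded by $K$ has variance at least $1/(12K^2)$. Under $P_c$, the density of $T$ is at most $\|f\|_\infty/\pi_0$. Hence
$$v_*\ge\underline v:=\frac{\pi_0^2}{12\|f\|_\infty^2},\qquad v_0\le\frac1{\pi_0}\int x^2f(x)\,dx.$$
So $t$ is bounded below in terms of $f$ and $\pi_0$, and it remains to treat the second case of (A.4).

Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $Z_j$, and let $\kappa_L=\min_{|x|\le L}\varphi'(x)>0$. Put $\Delta=\zeta(Z_j+\varepsilon)-\zeta(Z_j+\varepsilon')$, so that $0\le(\varepsilon-\varepsilon')\Delta\le(\varepsilon-\varepsilon')^2$. By (A.6) and (A.7),
$$\begin{aligned}ED(Z_j)&=\tfrac12E[\{\varphi(\varepsilon)-\varphi(\varepsilon')\}\Delta]\\&\ge\tfrac12\kappa_LE[(\varepsilon-\varepsilon')\Delta;\ |\varepsilon|,|\varepsilon'|\le L]\\&\ge\kappa_L\{\gamma_{0*}-E[(\varepsilon-\varepsilon')^2;\ |\varepsilon|>L]\}.\end{aligned}$$
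The last expectation is at most $4\pi_0^{-1}(\int x^4f\cdot\int_{|x|>L}f)^{1/2}$. Choose $L$, depending only on $f$ and $\pi_0$, so that this is at most $\underline v/1024$. Then $ED(Z_j)\ge\kappa_L\underline v/1024$. By (A.5) and Lemma 2, $a_j\ge(\kappa_L\underline v/1024)^2/64$.

*Step 5: the lower bound in (3.2).* Rescale so that $\sigma=1$. Under $P_c$, the density of $\varepsilon$ is the standard normal density times a log-concave function. The Brascamp–Lieb inequality [19] gives $v_0\le1$. So the first case of (A.4) gives the required bound.

Now $\varphi(x)=x$, so $D(Z_j)=\operatorname{Cov}(\varepsilon,T\mid Z_j)$. By Lemma 1, $E[\varepsilon\mid T,Z_j]$ is nondecreasing and 1-Lipschitz in $T$. Thus $0\le D(Z_j)\le\operatorname{Var}(T\mid Z_j)$, and
$$ED(Z_j)^2\le E(T-ET)^4\le M_0^2v_*^2. \tag{A.8}$$
In the second case of (A.4), (A.7) gives $ED(Z_j)\ge v_*/512$. By (A.5), (A.8) and Lemma 2,
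$$a_j\ge\frac{v_*}{64\cdot512^3M_0^2}.$$

*Step 6: the upper bound in (3.2).* Keep $\sigma=1$, and now put $t=512v_*$. Let $j$ maximize $a_j$ over $1,\dots,m$. We may assume that $t<a_j\le1$, since otherwise there is nothing to prove. The set $J=\{k\in V:a_k>t\}$ contains $j$ and $*$ but not $0$.

Summing (A.3) over $1\le k\le m$ gives
$$\sum_{k\ne0}\gamma_{0k}a_k=\sum_{k\ne*}\gamma_{*k}(1-a_k)\le v_*.$$
Hence $\Gamma_0(J)\le1/(512v_0)$. We claim that $\Gamma_j(V\setminus J)\ge1/256$.

- If $v_0>1/2$, then $\Gamma_0(J)<1/256$, and Lemma 3 gives the claim.
- If $v_0\le1/2$, apply (A.6) with $\zeta(w)=w$. It shows that $-E[\varepsilon\mid Z_j=z]$ has derivative $1-\operatorname{Var}(\varepsilon\mid Z_j=z)$. This derivative lies in $[0,1]$ and has mean at least $1/2$. By (A.2) and Lemma 2, $\Gamma_j(0)\ge1/256$.

By (A.3), the claim and the maximality of $a_j$,
$$a_j-t\le\Gamma_j(*)+(1-1/256)(a_j-t).$$
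By (A.5), (A.8) and Lemma 2, $\Gamma_j(*)\le M_0^2v_*$. Therefore $a_j\le(512+256M_0^2)v_*$, which proves (3.2).

*Step 7: the bound in terms of $\pi$.* The function $U(u)=u\{3+3\log(1/u)\}^{1/2}$ is increasing and concave on $(0,1]$. For $x\le0$ we have $\Phi'(x)/\Phi(x)\le1+|x|$ and $\Phi(x)\le e^{-x^2/2}$. For $x\ge0$ we have $\Phi'(x)/\Phi(x)\le1$. Hence $\Phi'\le U(\Phi)$ everywhere.

By Jensen's inequality, the original density of $T$ at any $x\le c$ is at most $U(P(T\le x))\le U(\pi)$. Its density under $P_c$ is therefore at most $U(\pi)/\pi$. So $v_*\ge1/[36\{1+\log(1/\pi)\}]$. Sharpness was shown in Section 4.1. □

*Proof of Remark 2.* Let the binary covariate contribute $Z'\in\{z_0,z_1\}$ to $T$, with $z_0<z_1$. Each level has its own intercept, so $(a_k)$ minimizes $E\operatorname{Var}(\sum_{k\in V}a_kZ_k\mid Z')$. By Lemma 1, this is again a sum of squares with nonnegative conductances, so $0\le a_k\le1$. The factor of $Z'$ is the difference quotient, between $z_0$ and $z_1$, of $z\mapsto-\sum_{k\in V}a_kE[Z_k\mid Z'=z]$. The functions $-E[Z_k\mid Z'=z]$ are nondecreasing and add up to $z$, so this quotient lies in $[0,1]$. □

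### Proof of Theorem 3.3

Moments are again taken under the original law. Choose $\pi_0>0$ with $P(Y\le t_n,\delta=1)\ge\pi_0$ for large $n$. Put $\tilde X=(1,X)$, $\theta^\circ=(\alpha(t_n),\beta(t_n))$ and $R=T-\tilde X^\top\theta^\circ$. By Theorem 3.2, $\beta(t_n)$ has the signs of $\beta$, and its nonzero entries are at least $\kappa\beta_{\min}$ in absolute value.

The variable $R$ is log-concave, so its density is at most $(\operatorname{Var}R)^{-1/2}$. By this bound and the optimality of $\theta^\circ$,
$$\pi_0^2\operatorname{Var}R/12\le\operatorname{Var}(R\mid T\le t_n)\le E\varepsilon^2/\pi_0.$$
Also $E[R\mid T\le t_n]=0$, so $|ER|\le(\operatorname{Var}R/\pi_0)^{1/2}$. Thus $R$ and the $X_j$ have uniformly exponential tails. We need four estimates.

*(a) The tail of the loss.* Let $\hat F_T$ be the Kaplan–Meier estimator of the law $F_T$ of $T$. Mauro's inequality [21] states that $E\int\phi\,d\hat F_T\le\int\phi\,dF_T$ for $\phi\ge0$. Apply it to $E[R^2\mid T]$, and to its restriction to $(t_n,c]$. This gives
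$$\sum_iw_iR_i^2=O_P(1),\qquad\chi:=\sum_{Y_i>t_n}w_iR_i^2=O_P\{q_n\log^2(2/q_n)\}.$$

*(b) The score.* We show that
$$\eta:=\Big\|\sum_{Y_i\le t_n}w_iR_i\tilde X_i\Big\|_\infty=O_P\{h_n^{-1}(\log p/n)^{1/2}\}.$$
Let $\Lambda=8\log(2p+2)$. For independent vectors $\xi_i\in\mathbb R^{p+1}$, Nemirovski's inequality [23, Lemma 14.24] states that
$$E\max_j\Big|\sum_i(\xi_{ij}-E\xi_{ij})\Big|\le\Lambda^{1/2}E\Big(\max_j\sum_i\xi_{ij}^2\Big)^{1/2}.$$
Apply it to $\xi_{ij}=R_i^2\tilde X_{ij}^2$, for which $E\max_{i,j}\xi_{ij}=O(\log^4(np))$. The quantity $K_n=E\max_j\sum_i\xi_{ij}$ then satisfies
$$K_n\le O(n)+O[\{\Lambda K_n\log^4(np)\}^{1/2}].$$
So $K_n=O(n)$ by (C4).

Put $w_i^0=\delta_i1\{Y_i\le t_n\}/\{n\bar G(Y_i)\}$, which is at most $1/(nh_n)$. The sum $\sum_iw_i^0R_i\tilde X_i$ has mean $E[R\tilde X;T\le t_n]=0$. A second application of Nemirovski's inequality bounds its maximum norm by $O_P\{h_n^{-1}(\log p/n)^{1/2}\}$. The same argument and $r_n\to0$ give $\max_j\sum_iw_i^0|R_i\tilde X_{ij}|=O_P(1)$.

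The inequality of [22], with the roles of $T$ and $C$ exchanged, gives
$$\sup_tP(T\ge t)\,|\widehat{\bar G}(t)-\bar G(t)|=O_P(n^{-1/2}),$$
uniformly over the underlying laws. Hence $|w_i-w_i^0|\le O_P(n^{-1/2}h_n^{-1})\,w_i^0$ uniformly over $Y_i\le t_n$. The bound on $\eta$ follows.

*(c) Curvature.* We use the small-ball argument of [24]. By (C4), there is $u>0$ such that $P(|\tilde X^\top\Delta|\le u)\le\pi_0/2$ for all unit vectors $\Delta$ and all $n$. This follows from the density bound when $\operatorname{Var}(\tilde X^\top\Delta)$ is not small, and from Chebyshev's inequality otherwise.

Let $m_n=o(n/\log p)$. The sets $\{x:|x^\top\Delta|>u\}$, over $\Delta$ with at most $m_n$ nonzero entries, have Vapnik–Chervonenkis dimension $O(m_n\log p)=o(n)$. Since $w_i\ge\delta_i/n$, the uniform law of large numbers shows that, with probability tending to one,
$$\sum_{Y_i\le t_n}w_i(\tilde X_i^\top\Delta)^2\ge\nu\|\Delta\|^2,\qquad\nu=u^2\pi_0/4,$$
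for all such $\Delta$.

*(d) The penalty.* For $t>0$, direct calculation gives
$$-\operatorname{pen}''(t)\ge\frac{\lambda\tau}{(t+\tau)^3},\qquad\lambda\Big(1-\frac\tau t\Big)\le\operatorname{pen}(t)\le\lambda.$$
At a minimizer with $\hat\beta_j\ne0$, the second-order condition in coordinate $j$ gives
$$\frac{\lambda\tau}{(|\hat\beta_j|+\tau)^3}\le\sum_iw_iX_{ij}^2\le\max_{i,j}X_{ij}^2=O_P(\log^2(np)).$$
By the condition on $\tau$, we have $\tau/|\hat\beta_j|=o_P(1/s)$ uniformly. So each selected covariate has penalty at least $\lambda(1-\varrho)$, where $\varrho=o_P(1/s)$.

*Conclusion.* Let $\hat\theta$ be a global minimizer with $\hat s$ nonzero slopes, and put $\Delta=\hat\theta-\theta^\circ$. From $Q(\hat\theta)\le Q(\theta^\circ)$, (a) and (d), we obtain $\hat s=O_P(s+1/\lambda)$. Since $s+1/\lambda=o(n/\log p)$, estimate (c) applies to $\Delta$ for a suitable $m_n$. The same comparison then gives
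$$\frac\nu2\|\Delta\|^2-\eta(\hat s+s+1)^{1/2}\|\Delta\|-\frac\chi2+\lambda(1-\varrho)\hat s-\lambda s\le0.$$
We have $s\eta^2+\chi=o_P(\lambda)$ and $s\varrho=o_P(1)$. Therefore
$$\frac\nu4\|\Delta\|^2+\lambda(\hat s-s)\le o_P(\lambda)\{1+(\hat s-s)_+\}.$$
So, with probability tending to one, $\hat s\le s$ and $\nu\|\Delta\|^2/4\le\lambda(s-\hat s+1)$.

Let $d$ be the number of active $j$ with $\hat\beta_j\beta_j\le0$. Then $d\ge s-\hat s$ and $\|\Delta\|^2\ge d\kappa^2\beta_{\min}^2$. Hence
$$\nu\kappa^2d\,\beta_{\min}^2\le4\lambda(d+1).$$
Since $\lambda=o(\beta_{\min}^2)$, this forces $d=0$. All active covariates are thus selected with the right signs, and $\hat s\le s$ excludes all others. □
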